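\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\gR}{\gamma_{\mathbf R}}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sign}{sign}

\title{Communication Range versus Conservatism in Free Parametrizations
of Plug-and-Play Neural Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
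\maketitle

\begin{abstract}
Distributed neural controllers for pre-stabilized networks can be trained
without constraints when their local gains come from a free parametrization of
a network gain certificate. Saccani, Massai and Ferrari-Trecate recently gave
two such parametrizations, one using neighbor data and one using network-wide
data. Both can miss certifiable local gains by an arbitrarily large factor. We
construct a parametrization that uses data within $R$ hops and whose loss is
bounded in terms of the graph alone, for all coupling strengths, signs and
channel dimensions. Its only structural requirement is that the certificate
matrix respect the communication graph, which can be arranged by adding two-hop
links. For at most $N$ subsystems, with $R\ge6$ and $N\ge1024R$, it reaches all
certifiable gains up to the factor $\cosh(8\log(N/R)/R)$. Conversely, every
safe parametrization of range $R$ that does not depend on subsystem names loses
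at least $\cosh(\log(N/R)/(40R))$ in the worst case. For maximum degree
$d\ge3$, the best worst-case factor of such parametrizations tends to
$d/(2\sqrt{d-1})$ as $R\to\infty$, and our construction attains this limit. Its
one-hop version contains the earlier neighbor-based parametrization and, for
nonnegative interconnection matrices, reaches every strictly feasible
certificate. Finally, after a plug-and-play event that leaves the remaining
couplings unchanged, any certified controller can be recertified by the
affected subsystems alone.
\end{abstract}

\section{Introduction}

Microgrids, platoons and robot teams are run by local controllers that see only
part of the network, and their composition changes as units join or leave.
Plug-and-play (PnP) baseline controllers keep such systems stable. A learned
feedback layer can improve their transients, provided that it does not destroy
this guarantee.

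Performance boosting~\cite{furieri} uses Internal Model Control (IMC) to reduce
this requirement to an $\ell_2$-gain bound on an auxiliary operator. In a
network, that operator is an interconnection of local neural operators with
adjustable gains, such as recurrent equilibrium networks~\cite{revay}. A matrix
inequality from dissipativity theory~\cite{arcak} says which local gains are
acceptable. A \emph{free parametrization} maps unconstrained variables to
solutions of this inequality, so every training iterate is safe. Solutions
outside its image are lost to the optimizer.

Free parametrizations based on diagonal dominance were introduced
in~\cite{massai,saccani24}. The closest work to ours is that of Saccani, Massai
and Ferrari-Trecate~\cite{source}, whose architecture and PnP model we adopt.
Their neighbor-based construction \cite[Theorem~1]{source} uses one-hop data
and can be repaired locally after a PnP event \cite[Theorem~3]{source}. Their
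network-norm construction \cite[Theorem~2]{source} is sometimes less
conservative, but it needs a global quantity, and their repair of it may involve
every subsystem. Both impose orthogonality conditions on the input and output
matrices, and neither comes with a bound on what is lost.

Inferring global properties from local submatrices has been studied elsewhere.
Motee and Sun~\cite{motee} give localized stability tests for linear systems on
proximity graphs. Operator norms can be localized on many metric spaces, but
not uniformly on expanders~\cite{chen}. Counting closed walks bounds the
spectral radius of a graph by those of its balls~\cite{jiang}. Peng and
Liu~\cite{peng} develop the general principle that a sound distributed
certificate is limited by the worst system consistent with its information.
Here we determine, as a function of the communication range, how much of the
network gain certificate a free parametrization can reach.

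\medskip\noindent\emph{Contributions.}
All results assume that the certificate matrix respects the graph
(Assumption~\ref{ass:K}), which is weaker than the structure required
in~\cite{source}.
(i) We give an explicit free parametrization of adjustable range whose
conservatism is bounded by the growth of graph balls (Theorem~\ref{thm:main}).
Its one-hop version contains \cite[Theorem~1]{source} and has no conservatism
for nonnegative interconnections (Theorem~\ref{thm:onehop}).
(ii) We prove a matching worst-case lower bound for all safe parametrizations
that do not depend on subsystem names (Theorem~\ref{thm:opt}). In this class,
for fixed $\epsilon\in(0,1]$ and large $N$, a range of order
$\epsilon^{-1/2}\log N$ is necessary and sufficient for conservatism
$1+\epsilon$. For bounded degree we obtain the exact limiting constant.
(iii) For the PnP transitions of~\cite{source}, we extend localized
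recertification to every certified controller, including those produced by the
network-norm construction (Theorem~\ref{thm:pnp}).

Section~\ref{sec:prelim} recalls the architecture and defines range and
conservatism. Section~\ref{sec:main} states the results,
Section~\ref{sec:train} discusses training, and Section~\ref{sec:num} revisits
the microgrid of~\cite{source}. Section~\ref{sec:concl} closes with open
questions. The appendices contain the proofs.

\subsection*{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $\ell_2$ norm, and
$\log$ is the natural logarithm. For a matrix, $|X|$ is its entrywise absolute
value. In a graph, $B(i,\rho)$ is the set of vertices within distance $\rho$ of
$i$, and $\cN_i:=B(i,1)$. A matrix partitioned by subsystems is
\emph{graph-compatible} if $X^{[ij]}=0$ whenever $j\notin\cN_i$. For a set $U$
of subsystems, $x_U$ and $X_U$ are the corresponding subvector and principal
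submatrix. The Chebyshev polynomial $T_p$ satisfies $T_p(\cos y)=\cos py$ and
$T_p(\cosh y)=\cosh py$.

\section{Networked controllers and problem formulation}\label{sec:prelim}

\subsection{Interconnected operators and the network gain certificate}

Let $\cG$ be a connected undirected graph on the set $\cV$ of subsystems. The
plant is $\mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf e$, where
$\mathbf F$ is strictly causal and $\mathbf e$ collects the initial state and
the disturbances. It is pre-stabilized: $\mathbf x\in\ell_2$ whenever
$\mathbf u,\mathbf e\in\ell_2$. The IMC controller reconstructs
$\hat{\mathbf e}=\mathbf x-\mathbf F(\mathbf x,\mathbf u)$ and applies
$\mathbf u=\mathbf R(\hat{\mathbf e})$, where $\mathbf R$ is the
interconnection
\begin{equation}\label{eq:inter}
\mathbf v=M_{vz}\mathbf z+M_{ve}\hat{\mathbf e},\qquad
\mathbf u=M_{uz}\mathbf z,\qquad
\mathbf z^{[i]}=\mathbf R^{[i]}(\mathbf v^{[i]}).
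\end{equation}
The three matrices are graph-compatible. We call them, together with $\cG$, a
\emph{network}. The local operator $\mathbf R^{[i]}$ has $q_i\ge1$ inputs,
$r_i\ge1$ outputs, state $\xi^{[i]}$ and neural parameters $\theta^{[i]}$.

\begin{assumption}[Local gains]\label{ass:local}
The interconnection~\eqref{eq:inter} is well posed. For every assigned gain
$\gamma^{[i]}>0$ and every $\theta^{[i]}$, the operator $\mathbf R^{[i]}$ has a
storage function $V^{[i]}\ge0$ with $V^{[i]}(0)=0$ and
\begin{equation}\label{eq:diss}
V^{[i]}(\xi^{[i]}_{t+1})-V^{[i]}(\xi^{[i]}_t)
\le(\gamma^{[i]})^2\|v^{[i]}_t\|^2-\|z^{[i]}_t\|^2 .
\end{equation}
\end{assumption}

A target gain $\gR>0$ is fixed throughout. The \emph{network gain certificate}
of \cite[Proposition~2]{source} asks for multipliers $\alpha^{[i]}$ such that,
for all $z,e$ and $v=M_{vz}z+M_{ve}e$,
\begin{equation}\label{eq:cert}
\sum_{i\in\cV}\alpha^{[i]}\Big((\gamma^{[i]})^2\|v^{[i]}\|^2-\|z^{[i]}\|^2\Big)
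\le\gR^2\|e\|^2-\|M_{uz}z\|^2 .
\end{equation}
As in both constructions of~\cite{source}, we take $\alpha^{[i]}>0$. Gains for
which such multipliers exist are called \emph{certifiable}.
Summing~\eqref{eq:diss} with these multipliers over subsystems and time gives
\begin{equation}\label{eq:gain}
\|\mathbf u\|\le\gR\|\hat{\mathbf e}\|+c_0
\qquad\text{for all }\hat{\mathbf e}\in\ell_2,
\end{equation}
where the constant $c_0$ accounts for the initial controller state. We will
work with
\[
\beta^{[i]}:=\frac1{\alpha^{[i]}(\gamma^{[i]})^2},
\qquad\text{so that}\qquad
\gamma^{[i]}=(\alpha^{[i]}\beta^{[i]})^{-1/2}.
\]

The constructions of~\cite{source} require the structure
\begin{equation}\label{eq:struct}
M_{ve}\text{ is a row permutation of }\begin{bmatrix}I\\0\end{bmatrix},
\qquad M_{uz}^\top M_{uz}\text{ is diagonal}.
\end{equation}
Let $\bar h_i$ be the largest diagonal entry of $M_{uz}^\top M_{uz}$, and
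$\rho_z^{[i]}$ the largest absolute column sum of $M_{vz}$, over the outputs of
subsystem $i$. In our variables, the neighbor-based construction yields
\begin{equation}\label{eq:oldnb}
\alpha^{[i]}>\bar h_i+\rho_z^{[i]},\qquad
\beta^{[i]}>\gR^{-2}(M_{ve}M_{ve}^\top)_{kk}+\sum_l|(M_{vz})_{kl}|
\quad\text{for each input $k$ of $i$}.
\end{equation}
The network-norm construction yields, for some $t>0$ common to all subsystems,
\begin{equation}\label{eq:oldnorm}
\alpha^{[i]}>\bar h_i+t\|M_{vz}\|^2,\qquad \beta^{[i]}=\gR^{-2}+1/t .
\end{equation}

\subsection{Range and conservatism}

A \emph{parametrization} assigns local gains to each network and each value of
the free variables attached to its subsystems. We place no limit on the number
of these variables and assume no regularity of the map.

\begin{definition}[Range and safety]\label{def:range}
A parametrization has \emph{range $R$} if $\gamma^{[i]}$ is determined by the
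links, matrix blocks and free variables within $B(i,R)$, through a rule that is
the same for all networks and is unaffected by renaming subsystems. It is
\emph{safe} on a network if~\eqref{eq:gain} holds, with some finite $c_0$, for
all free variables and all well-posed choices of local operators
satisfying~\eqref{eq:diss}.
\end{definition}

\begin{definition}[Conservatism]\label{def:cons}
The \emph{conservatism} of a parametrization on a network is the infimum of the
numbers $\kappa\ge1$ with the following property: for all certifiable gains
$(\bar\gamma^{[i]})_{i\in\cV}$, some value of the free variables gives
$\gamma^{[i]}\ge\bar\gamma^{[i]}/\kappa$ for every $i$.
\end{definition}

The neighbor-based construction of~\cite{source} has range one. Safety does not
require a parametrization to rely on~\eqref{eq:cert}. Our first problem is to
make the conservatism as small as possible for a given range.

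\subsection{PnP transitions}\label{sec:trans}

A PnP transition adds or removes subsystems and links. A superscript $+$ marks
post-change quantities. Following~\cite{source}, we assume that surviving
subsystems keep their channel dimensions, that blocks of $M_{ve}$ and $M_{uz}$
between survivors are unchanged, and that blocks of $M_{vz}$ between survivors
change only on added or removed links. The \emph{affected set}
$\cA\subseteq\cV^+$ consists of the new subsystems and of the survivors whose
neighborhood or plant model changes. Our second problem is to
restore~\eqref{eq:cert} under the \emph{PnP update constraint}: no local
controller outside $\cA$ may be modified.

\section{Free parametrizations of prescribed range}\label{sec:main}

\subsection{A linear form of the certificate}

Define
\begin{equation}\label{eq:KD}
K:=\begin{bmatrix}M_{uz}^\top M_{uz}&M_{vz}^\top\\
M_{vz}&\gR^{-2}M_{ve}M_{ve}^\top\end{bmatrix},\qquad
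D(\alpha,\beta):=\begin{bmatrix}\blkdiag_i(\alpha^{[i]}I_{r_i})&0\\
0&\blkdiag_i(\beta^{[i]}I_{q_i})\end{bmatrix}.
\end{equation}
Let $\cD$ be the set of matrices $D(\alpha,\beta)$ with positive $\alpha$ and
$\beta$. Let $\cJ_{z_i}$ and $\cJ_{v_i}$ be the coordinates carrying
$\alpha^{[i]}$ and $\beta^{[i]}$. Together they form block $i$ of these
matrices.

\begin{proposition}\label{prop:linear}
For $D=D(\alpha,\beta)\in\cD$, the following are equivalent: the
certificate~\eqref{eq:cert}; the inequality $D\succeq K$; the bound
$\|D^{-1/2}KD^{-1/2}\|\le1$.
\end{proposition}

This is the Schur complement step of~\cite{massai,source}, carried out
without~\eqref{eq:struct}; see Appendix~\ref{app:props}. In place
of~\eqref{eq:struct} we use the following condition.

\begin{assumption}[Sparse certificate]\label{ass:K}
The matrix $K$ is graph-compatible.
\end{assumption}

Under~\eqref{eq:struct}, both $M_{uz}^\top M_{uz}$ and $M_{ve}M_{ve}^\top$ are
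diagonal, so Assumption~\ref{ass:K} holds. For arbitrary graph-compatible
matrices, $K^{[ij]}\ne0$ implies that $i$ and $j$ are at most two hops apart.
The assumption can therefore always be met by adding these pairs as links. This
at most doubles the range in the original graph. Degrees, balls and affected
sets then refer to the enlarged graph.

\subsection{Free parametrization of the certificate}

We combine two ways of bounding a sparse symmetric matrix by a diagonal one.
The first is weighted diagonal dominance. For a symmetric $Y$ and a positive
vector $\omega$, set
\begin{equation}\label{eq:psi}
\psi_z^{[i]}(Y,\omega):=\max_{k\in\cJ_{z_i}}\sum_l|Y_{kl}|\frac{\omega_l}{\omega_k},
\qquad
\psi_v^{[i]}(Y,\omega):=\max_{k\in\cJ_{v_i}}\sum_l|Y_{kl}|\frac{\omega_l}{\omega_k},
\end{equation}
and $\Psi(Y,\omega):=D(\psi_z,\psi_v)$. Since
$2|x_kx_l|\le(\omega_l/\omega_k)x_k^2+(\omega_k/\omega_l)x_l^2$, we have
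\begin{equation}\label{eq:schur}
Y\preceq\Psi(Y,\omega).
\end{equation}
This is the classical Schur test. Trainable weights of this kind were used for
Lipschitz layers in~\cite{araujo}.

The bound~\eqref{eq:schur} ignores cancellations between couplings. The second
bound retains them within balls. Fix integers $b\ge0$ and $p\ge1$, and define
\begin{equation}\label{eq:kappa}
B_a:=B(a,b+p),\qquad
\nu_a:=\frac{|B(a,2b+p)|}{\min_{k\in B_a}|B(k,b)|},\qquad
\kappa_a:=\cosh\Big(\frac{\arcosh\sqrt{\nu_a}}{p}\Big).
\end{equation}
Note that $\nu_a\ge1$, and that these numbers depend only on the graph
near~$a$.

\begin{proposition}\label{prop:ball}
Every symmetric graph-compatible matrix $X$ satisfies
\[
\|X\|\le\max_{a\in\cV}\kappa_a\|X_{B_a}\| .
\]
\end{proposition}

Appendix~\ref{app:props} proves this by applying a Chebyshev polynomial where
an extremal eigenvector has the most mass. Using Chebyshev polynomials to relate
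spectra and graph distances is classical~\cite{chung}. For $p\ge\log N$, the
closed-walk comparison of~\cite{jiang} gives the factor $1+O(\log N/p)$,
whereas $\kappa_a=1+O(\log^2N/p^2)$.

\subsubsection{Multi-hop parametrization}

Subsystem $i$ holds the free variables
$\eta_\alpha^{[i]},\eta_\beta^{[i]},\tau^{[i]}\in\R$, and one variable
$\eta_k\in\R$ for each $k\in\cJ_{z_i}\cup\cJ_{v_i}$. With entrywise
exponentials, define
\begin{align}
\hat D&:=D(e^{\eta_\alpha},e^{\eta_\beta}),\qquad
\omega_k:=e^{\eta_k},\qquad
L^{[ij]}:=\tau^{[i]}\tau^{[j]}K^{[ij]},\label{eq:p1}\\
s^{[i]}&:=\max\Big\{1,\ \max_{a\in B_i}\kappa_a
\big\|(\hat D^{-1/2}L\hat D^{-1/2})_{B_a}\big\|\Big\},\label{eq:p2}\\
\alpha^{[i]}&:=s^{[i]}e^{\eta_\alpha^{[i]}}+\psi_z^{[i]}(K-L,\omega),\qquad
\beta^{[i]}:=s^{[i]}e^{\eta_\beta^{[i]}}+\psi_v^{[i]}(K-L,\omega),\label{eq:p3}
\end{align}
and $\gamma^{[i]}:=(\alpha^{[i]}\beta^{[i]})^{-1/2}$.

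\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:K} hold, fix $b\ge0$ and $p\ge1$, and put
$\bar\kappa:=\max_a\kappa_a$.
\begin{enumerate}
\item The parametrization \eqref{eq:p1}--\eqref{eq:p3} has range $3b+2p+1$ and
satisfies~\eqref{eq:cert} for every value of the free variables.
\item It attains every $D\in\cD$ with $D\succeq\bar\kappa K$. Hence its
conservatism is at most $\bar\kappa$.
\item If $b$ is at least the diameter of $\cG$, it attains exactly the
solutions of~\eqref{eq:cert} with positive multipliers.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} gives the proof. The variables $\tau^{[i]}$ split $K$
into a part $L$ handled by Proposition~\ref{prop:ball} and a remainder handled
by~\eqref{eq:schur}. The matrix $\hat D$ is a proposal, which $s^{[i]}$
enlarges only where a nearby ball requires it. No subsystem needs to know the
size of the network.

On many graphs the loss is also independent of this size. Suppose that $b=p$
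and $|B(a,3p)|\le C|B(k,p)|$ for all $a$ and all $k\in B(a,2p)$. This holds on
rings with $C=3$, and on rectangular grids with $C$ depending only on the
dimension. Since
\begin{equation}\label{eq:arc}
\arcosh\sqrt\nu\le\tfrac12\log(4\nu),
\end{equation}
we obtain $\bar\kappa\le\cosh(\log(4C)/(2p))=1+O(p^{-2})$.

\subsubsection{One-hop parametrization}

Fixing $\tau^{[i]}=0$ for all $i$ gives $s^{[i]}=1$ and
\begin{equation}\label{eq:onehop}
D=\hat D+\Psi(K,\omega).
\end{equation}
Every point attained by~\eqref{eq:onehop} is therefore also attained in
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:onehop}
Under Assumption~\ref{ass:K}, the parametrization~\eqref{eq:onehop} has range
one and always satisfies~\eqref{eq:cert}. Moreover:
\begin{enumerate}
\item Under~\eqref{eq:struct}, it attains all multipliers and gains produced by
\cite[Theorem~1]{source}.
\item Suppose that $SKS$ is entrywise nonnegative for some diagonal $S$ with
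entries $\pm1$, as happens when $M_{vz},M_{ve},M_{uz}$ are nonnegative. Then it
attains exactly the $D\in\cD$ with $D\succ K$, and its conservatism is one.
\item If each row of $K$ has at most $\sigma\ge1$ nonzero entries, its
conservatism is at most $\sqrt\sigma$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:onehop}; part (ii) uses a standard Perron--Frobenius
argument.

\medskip\noindent\emph{Illustrative example.}
Take two scalar operators with $\gR=1$, $M_{ve}=M_{uz}=I$ and
$M_{vz}=\left[\begin{smallmatrix}0&\mu\\ \mu&0\end{smallmatrix}\right]$, where
$\mu>0$. Both~\eqref{eq:oldnb} and~\eqref{eq:oldnorm} force
$\gamma^{[1]}<1/(1+\mu)$; for the latter, use $(1+t\mu^2)(1+1/t)\ge(1+\mu)^2$.
However, $\alpha^{[1]}=\beta^{[1]}=2$ and $\alpha^{[2]}=\beta^{[2]}=1+\mu^2$
satisfy $D\succeq K$ and give $\gamma^{[1]}=1/2$. Both constructions
of~\cite{source} thus have conservatism at least $(1+\mu)/2$, which is
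unbounded. That of~\eqref{eq:onehop} equals one.

\subsection{Optimality of the range}

For a class $\mathfrak C$ of networks, let $\kappa^\star(\mathfrak C,R)$ be the
infimum of the worst-case conservatism on $\mathfrak C$, taken over all
parametrizations of range $R$ that are safe on every network in $\mathfrak C$.
Among the networks satisfying Assumption~\ref{ass:K}, let $\mathfrak C_N$
contain those with at most $N$ subsystems, and let $\mathfrak C^d$ contain those
with maximum degree at most $d$.

\begin{theorem}\label{thm:opt}
With range and safety as in Definition~\ref{def:range}, the following hold.
\begin{enumerate}
\item If $R\ge6$ and $N\ge1024R$, then
\[
\cosh\Big(\frac{\log(N/R)}{40R}\Big)\le\kappa^\star(\mathfrak C_N,R)
\le\cosh\Big(\frac{8\log(N/R)}{R}\Big).
\]
\item If $d\ge3$ and $R\ge3$, then
\[
\frac{d}{2\sqrt{d-1}}\le\kappa^\star(\mathfrak C^d,R)
\le12^{1/(R-2)}\,\frac{d}{2\sqrt{d-1}} .
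\]
\end{enumerate}
The parametrization of Theorem~\ref{thm:main} meets both upper bounds. The
lower bounds hold already for scalar operators with $M_{ve}=M_{uz}=I$.
\end{theorem}

The proof, in Appendix~\ref{app:opt}, builds two networks that look the same
within $R$ hops. In the first, the signs of the couplings cancel along long
cycles, so large gains are certifiable. The second is a double cover in which
the cancellation disappears, and the same gains cause instability. The covering
argument goes back to Angluin~\cite{angluin}. The correspondence between
signings and double covers is that of Bilu and Linial~\cite{bilu}, and the
signings come from Marcus, Spielman and Srivastava~\cite{mss}.

By part (ii), no fixed range removes all conservatism, even at degree three,
where the limit is $3/(2\sqrt2)\approx1.061$. The lower bounds use independence
of names. They do not cover schemes in which named subsystems store a
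description of the whole network and compare it with their neighbors, as in
proof labeling~\cite{korman}.

\subsection{PnP recertification}

A \emph{splitting} of $(D,K)$ is a triple $(D_L,L,\omega)$ with $D_L\in\cD$,
$L$ symmetric and $\omega$ positive, such that
\begin{equation}\label{eq:split}
D_L\succeq L,\qquad D\succeq D_L+\Psi(K-L,\omega).
\end{equation}
By~\eqref{eq:schur}, a splitting implies $D\succeq K$. Conversely, every
$D\in\cD$ with $D\succeq K$ has the splitting $(D,K,\mathbf 1)$. The proof of
Theorem~\ref{thm:main} provides another one, with
$D_L^{[i]}=s^{[i]}\hat D^{[i]}$, where $D^{[i]}$ denotes the diagonal block of
subsystem $i$.

After a transition we proceed as follows. Obtain $L^+$ from $L$ by deleting the
rows and columns of removed subsystems and inserting zeros for new ones.
Survivors keep their weights, and new subsystems choose positive weights freely;
this gives $\omega^+$. A subsystem of $\cA$ whose block row of $L^+$ vanishes
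chooses its block of $D_L^+$ freely. This applies to every new subsystem. All
others keep their block of $D_L$. Finally, set
\begin{equation}\label{eq:update}
D^{+[i]}:=\begin{cases}
\big(D_L^++\Psi(K^+-L^+,\omega^+)\big)^{[i]},&i\in\cA,\\
D^{[i]},&i\in\cV^+\setminus\cA.
\end{cases}
\end{equation}
All survivors keep $\theta^{[i]}$. For the two splittings above, an affected
subsystem needs only its own block rows and the weights of its present and
former neighbors.

We also say that $D$ \emph{passes the test at $a$} if
$\kappa_a\|(D^{-1/2}KD^{-1/2})_{B_a}\|\le1$. When all $\tau^{[i]}=1$, the
output of Theorem~\ref{thm:main} passes every test; see~\eqref{eq:tests}.

\begin{theorem}\label{thm:pnp}
Consider a transition as in Section~\ref{sec:trans}, with
Assumption~\ref{ass:K} holding before and after it. Let $D\in\cD$ be any matrix
with $D\succeq K$.
\begin{enumerate}
\item For every splitting of $(D,K)$, the update~\eqref{eq:update} satisfies
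$D^+\succeq K^+$ and the PnP update constraint. Moreover,
$(D_L^+,L^+,\omega^+)$ is a splitting of $(D^+,K^+)$, so the update can be
repeated along any sequence of such transitions.
\item If the transition only removes subsystems and their incident links,
then~\eqref{eq:cert} remains valid without changing any multiplier or gain.
\item Suppose that $D$ passes every test, and let $\widetilde D\in\cD^+$ agree
with $D$ outside $\cA$. If $\widetilde D$ passes the post-change tests within
distance $2b+p$ of $\cA$, then it passes all of them and
$\widetilde D\succeq K^+$. This is the case whenever
$\widetilde D\succeq\bar\kappa^+K^+$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:pnp} contains the proof. With $L=0$ and $\omega=\mathbf1$,
part (i) covers the updates of \cite[Theorem~3]{source}. With $L=K$, it
recertifies network-norm or centrally optimized designs locally, with no prior
list of configurations. Part (iii) lets the affected subsystems propose better
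gains than~\eqref{eq:update} and check them near the event. A proposal that
passes need not exist, in which case part (i) still applies.

\section{Distributed training and PnP adaptation}\label{sec:train}

Evaluating \eqref{eq:p1}--\eqref{eq:p3} takes at most $3b+2p+1$ rounds of
exchanges between neighbors, once per parameter update. Each subsystem computes
one spectral norm, that of its own ball. Names may be used to assemble the ball,
but the result does not depend on them. Messages and local computations grow
with the size of the balls. The controller~\eqref{eq:inter} itself is unchanged.

The map from free variables to gains is locally Lipschitz, hence differentiable
almost everywhere. Unlike the maps of~\cite{source}, it is not smooth in
general. Replacing $s^{[i]}$, $\psi_z^{[i]}$ and $\psi_v^{[i]}$ by smooth upper
bounds only increases $D$ and so preserves the certificate.

\begin{corollary}[Safe training]
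Let Assumptions~\ref{ass:local} and~\ref{ass:K} hold, let the plant be
pre-stabilized, and let the IMC model be exact, in every configuration
considered. Then every training iterate of \eqref{eq:p1}--\eqref{eq:p3}, and
every controller recertified by Theorem~\ref{thm:pnp},
satisfies~\eqref{eq:gain} and gives $\mathbf x,\mathbf u\in\ell_2$ for all
$\mathbf e\in\ell_2$ in its configuration.
\end{corollary}

\begin{proof}
The certificate holds by Theorems~\ref{thm:main} and~\ref{thm:pnp}, and it
implies~\eqref{eq:gain}. An exact model gives $\hat{\mathbf e}=\mathbf e$, so
$\mathbf u\in\ell_2$. Pre-stabilization then gives $\mathbf x\in\ell_2$.
\end{proof}

The robustness result \cite[Proposition~1]{source} uses $\mathbf R$ only
through causality and~\eqref{eq:gain}, so it applies unchanged.

\section{Numerical example}\label{sec:num}

We compare certified gains for the six-unit microgrid controller
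of~\cite{source}. The values below are computed in closed form; we have not run
closed-loop simulations.

The links are $12,13,24,34,45,16,56$. Each local operator has one output,
several residual inputs, and one communication input that receives the sum of
the neighboring outputs; also $M_{uz}=I$. Let $\chi>0$ be the Perron vector of
the adjacency matrix. Its eigenvalue $\lambda\approx2.391$ is the largest root
of $\lambda^3-\lambda^2-5\lambda+4$.

In~\eqref{eq:onehop}, give the output of unit $i$ the weight $\chi_i$ and its
communication input the weight $\lambda\gR^2\chi_i$. Then
$\psi_z^{[i]}=1+\lambda^2\gR^2$ and $\psi_v^{[i]}=\gR^{-2}$. As $\hat D\to0$,
all gains tend to $(\lambda^2+\gR^{-2})^{-1/2}$.

No larger common gain $\gamma$ is certifiable. Indeed, the residual inputs force
$\beta^{[i]}\ge\gR^{-2}$, so
$(\alpha^{[i]}-1)\beta^{[i]}\le\gamma^{-2}-\gR^{-2}$. Evaluate $D-K\succeq0$ at
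the vector with entries $\chi_i$ on the outputs, $\lambda\chi_i/\beta^{[i]}$ on
the communication inputs, and zero elsewhere. This gives
$\lambda^2\le\gamma^{-2}-\gR^{-2}$.

\begin{table}[ht]
\centering
\caption{Supremum of the common local gain for the six-unit microgrid.}
\label{tab:grid}
\begin{tabular}{llccc}
\toprule
Parametrization&Data used&Formula&$\gR=1$&$\gR=25$\\
\midrule
Neighbor-based~\cite{source}&one hop&$1/\sqrt{12}$&0.289&0.289\\
Network-norm~\cite{source}&global&$1/(\lambda+\gR^{-1})$&0.295&0.411\\
Theorem~\ref{thm:onehop}&one hop&$(\lambda^2+\gR^{-2})^{-1/2}$&0.386&0.418\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:grid} shows increases of about $34\%$ and $45\%$ over the
neighbor-based construction, with the same range. For couplings of arbitrary
sign, Theorem~\ref{thm:main} gives conservatism below $1.009$ on every ring with
$b=p=9$, and on every graph with at most $10^4$ vertices with $b=0$, $p=40$.

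\section{Conclusions}\label{sec:concl}

When the certificate matrix respects the graph, the conservatism of a free
parametrization can be bounded by the graph and the communication range alone.
Among rules that ignore subsystem names, the resulting worst-case trade-off is
optimal up to the constants in Theorem~\ref{thm:opt}(i), and its limit for
bounded degree is exact. Localized PnP recertification is available for every
certified design. The best constant in Theorem~\ref{thm:opt}(i) remains open.
Our results concern the set of reachable gains, and their effect on trained
closed-loop performance is still to be measured.

\appendix

\section{Proofs of Propositions~\ref{prop:linear} and~\ref{prop:ball}}
\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
For $\beta>0$ we have $\|v\|^2/\beta=\max_y(2y^\top v-\beta\|y\|^2)$.
Hence~\eqref{eq:cert} holds if and only if, for all $z,y,e$,
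\[
\|M_{uz}z\|^2+2y^\top(M_{vz}z+M_{ve}e)-\gR^2\|e\|^2
\le\sum_i\big(\alpha^{[i]}\|z^{[i]}\|^2+\beta^{[i]}\|y^{[i]}\|^2\big).
\]
The maximum of $2y^\top M_{ve}e-\gR^2\|e\|^2$ over $e$ is
$\gR^{-2}\|M_{ve}^\top y\|^2$, so this condition is $K\preceq D$.

Let $J=\blkdiag(I,-I)$, partitioned as in~\eqref{eq:KD}. Then $K+JKJ\succeq0$
and $JDJ=D$. Thus $K\preceq D$ implies $-K\preceq JKJ\preceq D$. It is therefore
equivalent to $-D\preceq K\preceq D$, which is the norm bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Choose $x\ne0$ with $Xx=\lambda x$ and $|\lambda|=\|X\|$. Let $a$ maximize
$\|x_{B(j,b)}\|$ over $j\in\cV$, and write $U=B(a,b)$. Then $x_U\ne0$. If
$k\in B_a$ and $j\in B(k,b)$, then $j\in B(a,2b+p)$ and $k\in B(j,b)$.
Consequently,
\[
\sum_{k\in B_a}|B(k,b)|\,\|x^{[k]}\|^2
\le\sum_{j\in B(a,2b+p)}\|x_{B(j,b)}\|^2
\le|B(a,2b+p)|\,\|x_U\|^2,
\]
and so $\|x_{B_a}\|\le\sqrt{\nu_a}\,\|x_U\|$.

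A walk of length at most $p$ that starts in $U$ stays in $B_a$. Since $X$ is
graph-compatible, every polynomial $P$ of degree at most $p$ satisfies
\[
P(\lambda)x_U=(P(X)x)_U=\big(P(X_{B_a})x_{B_a}\big)_U .
\]
Take any $c>\|X_{B_a}\|$ and $P(y)=T_p(y/c)$. Then $\|P(X_{B_a})\|\le1$, so
$|T_p(\lambda/c)|\le\sqrt{\nu_a}=T_p(\kappa_a)$. The function $|T_p|$ is even
and is strictly increasing on $[1,\infty)$, and $\kappa_a\ge1$. Therefore
$|\lambda|\le\kappa_ac$. Let $c\downarrow\|X_{B_a}\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

(i) Put $D_L^{[i]}=s^{[i]}\hat D^{[i]}$, $\hat X=\hat D^{-1/2}L\hat D^{-1/2}$
and $X=D_L^{-1/2}LD_L^{-1/2}$. The matrix $X$ is symmetric and
graph-compatible. Fix $a$. If $i\in B_a$, then $a\in B_i$, so
$s^{[i]}\ge\kappa_a\|\hat X_{B_a}\|$. Since
$X^{[ij]}=(s^{[i]}s^{[j]})^{-1/2}\hat X^{[ij]}$, we get
\begin{equation}\label{eq:tests}
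\kappa_a\|X_{B_a}\|\le
\frac{\kappa_a\|\hat X_{B_a}\|}{\min_{i\in B_a}s^{[i]}}\le1 .
\end{equation}
Proposition~\ref{prop:ball} gives $\|X\|\le1$, hence $L\preceq D_L$.
By~\eqref{eq:schur},
\[
D=D_L+\Psi(K-L,\omega)\succeq L+(K-L)=K,
\]
and Proposition~\ref{prop:linear} gives~\eqref{eq:cert}.

To find the range, note that the block $K^{[ij]}$ consists of
\begin{equation}\label{eq:blocks}
\sum_{k\in\cN_i}(M_{uz}^{[ki]})^\top M_{uz}^{[kj]},\qquad
(M_{vz}^{[ji]})^\top,\qquad M_{vz}^{[ij]},\qquad
\gR^{-2}\sum_{k\in\cN_i}M_{ve}^{[ik]}(M_{ve}^{[jk]})^\top,
\end{equation}
and vanishes unless $j\in\cN_i$. Thus $\psi_z^{[i]}$ and $\psi_v^{[i]}$ use only
data within $B(i,1)$. For $a\in B_i$, the number $\kappa_a$ uses the graph
within $B(i,3b+2p)$, and $\|\hat X_{B_a}\|$ uses data within $B(i,2b+2p+1)$.
None of these quantities depends on names.

(ii) Let $D\succeq\bar\kappa K$. Choose $\hat D=D$ and $\tau^{[i]}=1$ for all
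$i$. Then $L=K$ and $\Psi(K-L,\omega)=0$. Proposition~\ref{prop:linear},
applied to $D/\bar\kappa$, gives $\|\hat X\|\le1/\bar\kappa$. Principal
submatrices obey the same bound, so every $s^{[i]}=1$ and the output is $D$. If
$\bar D\succeq K$ certifies the gains $\bar\gamma^{[i]}$, then
$\bar\kappa\bar D$ is attained, and its gains are
$\bar\gamma^{[i]}/\bar\kappa$.

(iii) All balls in~\eqref{eq:kappa} equal $\cV$, so $\nu_a=\kappa_a=1$. Apply
(i) and (ii).\hfill$\qed$

\section{Proof of Theorem~\ref{thm:onehop}}\label{app:onehop}

The range follows from~\eqref{eq:blocks}. Since $\hat D\succ0$,
inequality~\eqref{eq:schur} gives $D\succ K$. A matrix $D\in\cD$ is attained as
soon as $D\succ\Psi(K,\omega)$ for some positive $\omega$, because we can then
take $\hat D=D-\Psi(K,\omega)$.

(i) Let $\omega=\mathbf1$. Under~\eqref{eq:struct}, we have
$\psi_z^{[i]}\le\bar h_i+\rho_z^{[i]}$, and $\psi_v^{[i]}$ is the largest of the
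lower bounds on $\beta^{[i]}$ in~\eqref{eq:oldnb}. So~\eqref{eq:oldnb} implies
$D\succ\Psi(K,\mathbf1)$.

(ii) Here $SKS=|K|$ and $SDS=D$, so $D\succ K$ implies $D\succ|K|$. The
symmetric nonnegative matrix $P=D^{-1/2}|K|D^{-1/2}$ then has largest eigenvalue
below one. By the Perron--Frobenius theorem, this eigenvalue is its spectral
radius. The vector $\chi=\sum_{j\ge0}P^j\mathbf1$ is therefore well defined and
positive, and $P\chi=\chi-\mathbf1$. For $\omega=D^{-1/2}\chi$ we obtain
$(|K|\omega)_k<D_{kk}\omega_k$ for all $k$, that is, $D\succ\Psi(K,\omega)$.
Finally, $\bar D\succeq K$ implies $\kappa\bar D\succ K$ for every $\kappa>1$,
so the conservatism is one.

(iii) Let $\bar D\succeq K$, $X=\bar D^{-1/2}K\bar D^{-1/2}$ and
$\omega_k=\bar D_{kk}^{-1/2}$. Each row of $X$ has Euclidean norm at most
$\|X\|\le1$. By the Cauchy--Schwarz inequality,
\[
\sum_l|K_{kl}|\frac{\omega_l}{\omega_k}
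=\bar D_{kk}\sum_l|X_{kl}|\le\sqrt\sigma\,\bar D_{kk}.
\]
Hence $\kappa\bar D$ is attained for every $\kappa>\sqrt\sigma$.\hfill$\qed$

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\subsection*{Upper bounds}

For (i), take $b=p=\lfloor(R-1)/5\rfloor\ge1$. Then $5p+1\le R\le5(p+1)\le10p$.
In a connected graph, $|B(k,p)|\ge\min\{|\cV|,p+1\}$, so
$\nu_a\le\max\{1,N/(p+1)\}\le5N/R$. By~\eqref{eq:arc} and $N/R\ge1024$,
\[
\frac{\arcosh\sqrt{\nu_a}}p\le\frac{5\log(20N/R)}R\le\frac{8\log(N/R)}R .
\]

For (ii), take $b=0$ and $p=\lfloor(R-1)/2\rfloor\ge1$, so that
$R-2\le2p\le R-1$. Then
$\nu_a=|B(a,p)|\le1+d\sum_{j=0}^{p-1}(d-1)^j\le3(d-1)^p$. Using~\eqref{eq:arc}
and $\cosh(x+y)\le e^y\cosh x$ for $x,y\ge0$, we find
\[
\bar\kappa\le12^{1/(2p)}\cosh\big(\tfrac12\log(d-1)\big)
=12^{1/(2p)}\frac d{2\sqrt{d-1}} .
\]
In both cases Theorem~\ref{thm:main} gives the stated bound.

\subsection*{Lower bounds}

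The girth of a graph is the length of its shortest cycle. We use two published
results.
\begin{enumerate}[label=(\alph*)]
\item For all $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ with
at most $4\sum_{j=1}^{g-2}(d-1)^j\le8(d-1)^{g-2}$ vertices~\cite{erdos}.
\item The edges of every $d$-regular graph, $d\ge3$, can be signed so that all
eigenvalues of the signed adjacency matrix $A_s$ are at most $2\sqrt{d-1}$
\cite[Theorem~5.3]{mss}. For a bipartite graph the spectrum is symmetric, so
$\|A_s\|\le2\sqrt{d-1}$.
\end{enumerate}
Define $\phi_d\in(0,\pi/2)$ by $\cos\phi_d=2\sqrt{d-1}/d$.

\begin{lemma}\label{lem:graph}
For integers $d,g\ge3$ and $m\ge1$ there is a connected graph with maximum
degree $d$, girth at least $mg$ and at most $6m(d-1)^g$ vertices, together with
a symmetric matrix $W$ that is nonzero exactly on its edges, such that
\[
\|W\|\le\cos(\phi_d/m),\qquad |W|\chi=\chi\quad\text{for some }\chi>0 .
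\]
\end{lemma}

\begin{proof}
Take a connected component of the bipartite double cover of the graph in (a).
It is bipartite and $d$-regular, has girth at least $g$, and has
$n_0\le16(d-1)^{g-2}$ vertices. Sign it as in (b). Replace each edge by a path
of $m$ edges, one of which keeps the sign while the others are positive. The new
graph has girth at least $mg$. It has at most $mn_0d/2\le6m(d-1)^g$ vertices,
because $4d\le3(d-1)^2$. Let $A$ be its signed adjacency matrix and $\Delta$ its
diagonal matrix of degrees. Set $W=\Delta^{-1/2}A\Delta^{-1/2}$ and
$\chi=\Delta^{1/2}\mathbf1$. Then $|W|\chi=\chi$.

Let $\lambda$ be an eigenvalue of $W$, so that $\Delta^{-1}Af=\lambda f$ for
some $f\ne0$. Consider a replaced edge $a=a_0,\ldots,a_m$ that starts at an
original vertex $a$. Let $f_j$ be $f(a_j)$ times the product of the signs of the
first $j$ edges. Then
\begin{equation}\label{eq:rec}
f_{j-1}+f_{j+1}=2\lambda f_j,\qquad0<j<m .
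\end{equation}
The averages $\bar f_j$ over the $d$ paths leaving $a$ satisfy the same
recursion, with $\bar f_0=f(a)$ and $\bar f_1=\lambda f(a)$. Hence
$\bar f_m=T_m(\lambda)f(a)$. In other words, the restriction $f^\circ$ of $f$ to
the original vertices satisfies $A_sf^\circ=d\,T_m(\lambda)f^\circ$.

If $f^\circ\ne0$, then $|T_m(\lambda)|\le\cos\phi_d$. On
$[\cos(\phi_d/m),\infty)$ the polynomial $T_m$ increases strictly from the value
$\cos\phi_d$, and $|T_m|$ is even. Thus $|\lambda|\le\cos(\phi_d/m)$. If
$f^\circ=0$, then $m\ge2$ and some path carries a nonzero solution
of~\eqref{eq:rec} with $f_0=f_m=0$. This forces $\lambda=\cos(j\pi/m)$ with
$0<j<m$, so $|\lambda|\le\cos(\pi/m)\le\cos(\phi_d/m)$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $d,g\ge3$ and $m\ge1$ satisfy $mg\ge2R+2$. Suppose that $\mathfrak C$
contains all networks of scalar operators with $M_{ve}=M_{uz}=I$, maximum degree
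at most $d$ and at most $12m(d-1)^g$ subsystems. Then
$\kappa^\star(\mathfrak C,R)\ge1/\cos(\phi_d/m)$.
\end{lemma}

\begin{proof}
Fix $\mu>0$. On the graph of Lemma~\ref{lem:graph}, take $M_{vz}=\mu W$ and
$M_{ve}=M_{uz}=I$. Put $c=\mu\cos(\phi_d/m)\ge\|M_{vz}\|$. The values
$\alpha^{[i]}=1+\gR c$ and $\beta^{[i]}=\gR^{-2}+c/\gR$ give
\[
D-K=\begin{bmatrix}\gR c\,I&-M_{vz}^\top\\-M_{vz}&(c/\gR)I\end{bmatrix}\succeq0 .
\]
So the common gain $\bar\gamma=1/(c+\gR^{-1})$ is certifiable.

Build a second network on the vertices $(i,\epsilon)$, $\epsilon=\pm1$. Whenever
$W_{ij}\ne0$, join $(i,\epsilon)$ to $(j,\epsilon\sign W_{ij})$ with coupling
$\mu W_{ij}$, and again take $M_{ve}=M_{uz}=I$. This network is connected.
Otherwise a component would contain exactly one copy $(i,\epsilon_i)$ of each
vertex. That would give $W_{ij}=\epsilon_i\epsilon_j|W_{ij}|$ and hence
$\|W\|\ge1$, a contradiction. Both networks thus belong to $\mathfrak C$. The
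vector $x_{(i,\epsilon)}=\epsilon\chi_i$ is an eigenvector of the second
coupling matrix with eigenvalue $\mu$, since
\[
\sum_j\mu W_{ij}\,\epsilon\sign(W_{ij})\chi_j=\mu\epsilon(|W|\chi)_i
=\mu\epsilon\chi_i .
\]

The projection $(i,\epsilon)\mapsto i$ preserves couplings and maps the
neighbors of each vertex bijectively onto the neighbors of its image. Both
graphs therefore have girth at least $2R+2$, and their induced balls of radius
$R$ are trees. The projection is an isomorphism between corresponding balls.

Now take a parametrization of range $R$ that is safe on $\mathfrak C$. Fix any
free variables on the first network, and let $\gamma^{[i]}$ be the resulting
gains. Give $(i,\epsilon)$ the free variables of $i$. By
Definition~\ref{def:range}, it receives the gain $\gamma^{[i]}$. Let
$\gamma_0=\min_i\gamma^{[i]}$. At every vertex of the second network place the
strictly causal operator
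\[
\xi_{t+1}=\gamma_0v_t,\qquad z_t=\xi_t,\qquad\xi_0=0 .
\]
It satisfies~\eqref{eq:diss} with $V(\xi)=\xi^2$. The input with $\hat e_0=x$
and $\hat e_t=0$ for $t\ge1$ produces $u_t=\gamma_0(\gamma_0\mu)^{t-1}x$ for
$t\ge1$. Safety forces $\gamma_0<1/\mu$.

This holds for all free variables, so the conservatism on the first network is
at least
\[
\mu\bar\gamma=\frac{\mu}{\mu\cos(\phi_d/m)+\gR^{-1}} .
\]
Letting $\mu\to\infty$ proves the lemma.
\end{proof}

The lower bound in (ii) is Lemma~\ref{lem:cover} with $m=1$ and $g=2R+2$.

For (i), put $Q=N/R\ge2^{10}$ and $g_0=\lfloor\frac12\log_2Q\rfloor\ge5$. Then
$2^{g_0}\le\sqrt Q$ and $g_0\ge\frac5{12}\log_2Q\ge\frac35\log Q$. We also use
$2R+2\le4R$.

\emph{Case $g_0\le2R+2$.} Take $d=3$, $g=g_0$ and
$m=\lceil(2R+2)/g_0\rceil\le8R/g_0$. Then
$12m\,2^g\le\frac{96}5R\sqrt Q\le RQ=N$, so Lemma~\ref{lem:cover} applies. Since
$\phi_3=\arcsin\frac13\ge\frac13$,
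\[
\frac{\phi_3}m\ge\frac{g_0}{24R}\ge\frac{\log Q}{40R}.
\]
It remains to note that $1/\cos y\ge\cosh y$ on $[0,\pi/2)$, which follows from
$\tan y\ge\tanh y$.

\emph{Case $g_0>2R+2$.} Take $m=1$, $g=2R+2$ and
$d=1+\lfloor Q^{1/(2g)}\rfloor$. Here $Q^{1/(2g)}\ge2$, so $d\ge3$ and
$d-1\ge Q^{1/(4g)}$. Also $12(d-1)^g\le12\sqrt Q\le N$.
Lemma~\ref{lem:cover} gives
\[
\kappa^\star(\mathfrak C_N,R)\ge\frac1{\cos\phi_d}
=\cosh\big(\tfrac12\log(d-1)\big)\ge\cosh\Big(\frac{\log Q}{32R}\Big).
\]
Both cases give the stated bound.\hfill$\qed$

\section{Proof of Theorem~\ref{thm:pnp}}\label{app:pnp}

Let $i\in\cV^+\setminus\cA$. Then $\cN_i^+=\cN_i$, this set consists of
survivors, and no link at $i$ has changed. For $j\in\cN_i$, none of the terms
in~\eqref{eq:blocks} changes. By Assumption~\ref{ass:K}, all other blocks in row
$i$ vanish before and after the transition. Thus
\begin{equation}\label{eq:row}
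K^{+[ij]}=K^{[ij]}\ \text{ for surviving }j,\qquad
K^{+[ij]}=0\ \text{ for new }j
\qquad(i\in\cV^+\setminus\cA).
\end{equation}

(i) Restricted to the survivors that keep their block of $D_L$, the matrix
$D_L^+-L^+$ is a principal submatrix of $D_L-L\succeq0$. For all other
subsystems, the block row of $L^+$ is zero and the block of $D_L^+$ is positive.
Hence $D_L^+\succeq L^+$.

For $i\notin\cA$, equation~\eqref{eq:row} shows that block row $i$ of $K^+-L^+$
arises from that of $K-L$ by deleting columns and inserting zero columns. The
weights of survivors are unchanged, so the sums in~\eqref{eq:psi} cannot
increase. Together with~\eqref{eq:split}, this gives
\[
D^{+[i]}=D^{[i]}\succeq\big(D_L^++\Psi(K^+-L^+,\omega^+)\big)^{[i]} .
\]
For $i\in\cA$, the two outer terms are equal by~\eqref{eq:update}. Both are
diagonal, so $(D_L^+,L^+,\omega^+)$ is a splitting and $D^+\succeq K^+$. A
subsystem outside $\cA$ keeps its gain, neural parameters, interconnection
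blocks and plant model. Its controller is therefore unchanged.

(ii) The post-change interconnection matrices are submatrices of the old ones.
Let $Y_u$ consist of the removed rows and surviving columns of $M_{uz}$. Let
$Y_e$ consist of the surviving rows and removed columns of $M_{ve}$. Then
\[
K_{\cV^+}-K^+=\blkdiag\big(Y_u^\top Y_u,\ \gR^{-2}Y_eY_e^\top\big)\succeq0,
\]
and hence $D_{\cV^+}\succeq K_{\cV^+}\succeq K^+$.

(iii) Suppose that the post-change ball $B^+(a,2b+p)$ does not meet $\cA$. All
its vertices are then survivors with unchanged neighborhoods. By induction on
the radius, the balls that enter~\eqref{eq:kappa} at $a$ are the same before and
after the transition. So $\kappa_a^+=\kappa_a$. Moreover, $K^+_{B_a}=K_{B_a}$
by~\eqref{eq:row}, and $\widetilde D_{B_a}=D_{B_a}$. The test at $a$ is thus
unchanged and is passed. If the remaining tests are passed as well,
Propositions~\ref{prop:ball} and~\ref{prop:linear} give
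$\widetilde D\succeq K^+$.

Finally, if $\widetilde D\succeq\bar\kappa^+K^+$, Proposition~\ref{prop:linear}
gives $\|\widetilde D^{-1/2}K^+\widetilde D^{-1/2}\|\le1/\bar\kappa^+$. Every
principal submatrix obeys this bound, so every test is passed.\hfill$\qed$

\end{document}
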